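# Exact Complement Sampling without Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complement sampling asks for an element outside an unknown subset $S$ of size $K$ in a universe of size $N=2^n$. For $K=N/2$ it is solved by one quantum sample of $S$. We ask what a quantum computer can do when it is handed the classical sampler instead, that is, an injective map onto $S$ which it can evaluate in superposition. For all $K$ and $N$ we determine the trade-off between queries and success probability up to a constant factor. Certain success takes $\Theta(1+K/\sqrt{N-K})$ queries. In particular, three queries produce a string guaranteed to lie outside the range of any injective length-doubling function, whereas a classical algorithm must read the whole function. This advantage persists for functions given as circuits, assuming subexponentially secure indistinguishability obfuscation and that the polynomial hierarchy does not collapse. For $K=N/2$ our lower bound withstands even an oracle for quantum statistical zero knowledge. We obtain a classical oracle relative to which $\mathsf P=\mathsf{QSZK}$, yet quantum samples of efficiently samplable distributions cannot be prepared efficiently. The Aharonov–Ta-Shma reduction from statistical zero knowledge to quantum sampling therefore has no relativizing converse.

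---

*Introduction —* A quantum sample of a distribution $D$ is the state $\sum_x\sqrt{D(x)}\,|x\rangle$. Aharonov and Ta-Shma showed that an efficient way of turning classical samplers into quantum samples would solve every problem in statistical zero knowledge ($\mathsf{SZK}$) [1]. Benedetti, Buhrman and Weggemans recently found a different use for these states [2]. If $S$ contains half of the universe, one reflection turns its quantum sample $|S\rangle$ into the quantum sample $|\bar S\rangle$ of the complement. Finding an element of $\bar S$ from classical samples, with constant advantage over guessing, takes $\Omega(N)$ of them. A game based on this task has since been run on trapped-ion hardware [3].

In these works $|S\rangle$ is supplied by a referee who can invert the sampler. A player who can only run the sampler $f$ forward obtains $\sum_i|i\rangle|f(i)\rangle$, and must still solve the index erasure problem [4–6]. Forward access appears in Ref. [2] as the *index oracle*, but only as a tool for classical bounds. That work also points out that its advantage does not concern a problem with classical input and output.

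What happens when the *quantum* player receives the index oracle? There are two evident strategies. One can test candidates by Grover search, which gives certain success after $\mathcal O(\sqrt{KN/(N-K)})$ queries [7]. Or one can erase the index by Grover search [4] and then convert $|S\rangle$ to $|\bar S\rangle$ [2, 8]. Both spend at least of order $\sqrt K$ queries.

In this Letter we give an algorithm that neither searches for a preimage nor prepares $|S\rangle$, and we prove it optimal. The algorithm yields an advantage with classical input and output. The lower bound shows that quantum samples can do something that statistical zero knowledge cannot. All proofs are in the Supplemental Material (SM).

*Complement sampling from the index oracle —* Let $\omega=\{0,1\}^n$, $N=2^n$, $2\le K\le N-1$ and $L=N-K$.

**Problem 1.** Given the oracle $O_f|i,b\rangle=|i,b\oplus f(i)\rangle$ for an injection $f:[K]\to\omega$ with image $S$, output an element of $\bar S=\omega\setminus S$.

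A blind guess succeeds with probability $L/N=\sin^2\theta$, where $0<\theta<\pi/2$. The best classical algorithm with $T\le K$ queries succeeds with probability $L/(N-T)$ [2]. Write the best worst-case success probability with $T$ quantum queries as $\sin^2(\theta+\gamma_T)$, where $0\le\gamma_T\le\pi/2-\theta$.

**Theorem 1** (Informal, from Theorems 4 and 5 in SM). *For odd $T\ge3$,*
$$\min\left\{\sqrt{\frac KN},\ \frac T2\sqrt{\frac L{NK}}\right\}\ \le\ \sin\gamma_T\ \le\ 2T\sqrt{\frac L{NK}} .$$
*Success with certainty takes $\Theta(1+K/\sqrt L)$ queries, and so does halving the error of a blind guess. Three queries give certainty whenever $3L\ge K(K-1)$.*

The cost of certain success compares as follows.

| Subset size | Classical [2] | Grover search | Theorem 1 |
|---|---|---|---|
| $K=N/2$ | $K$ | $\mathcal O(\sqrt N)$ | $\Theta(\sqrt N)$ |
| $K=N^{2/3}$ | $K$ | $\mathcal O(N^{1/3})$ | $\Theta(N^{1/6})$ |
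| $K\le\sqrt N$ | $K$ | $\mathcal O(\sqrt K)$ | at most $3$ |

Even at $K=N/2$ the algorithm improves on search. For $3\le T\le\sqrt N$ the optimal advantage over $1/2$ is $\Theta(T/\sqrt N)$. Testing a candidate by Grover search gives only order $T^2/N$, and classical queries give order $T/N$.

*The quantum algorithm —* Let $|u\rangle$ be the uniform superposition over indices. Query the oracle on $|u\rangle|0^n\rangle$ and project the index register back onto $|u\rangle$. As an attempt at index erasure this is poor, since it leaves only amplitude $1/K$ on each element of $S$. But the uniform superposition $|+^n\rangle$ passes through the oracle unchanged, and its amplitudes $1/\sqrt N$ are small too. We can make the two cancel:
$$(\langle u|\otimes\mathbb I)\,O_f\,|u\rangle\Big(\sum_{b\in\omega}|b\rangle-K|0^n\rangle\Big)=\sum_{b\in\omega}|b\rangle-\sum_{i}|f(i)\rangle=\sum_{y\notin S}|y\rangle .$$
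After normalization, one query produces a heralded, exact copy of $|\bar S\rangle$ with probability
$$\frac{L}{L+K(K-1)} ,$$
which equals $1/2$ at $N=K^2$. No one-query zero-error algorithm does better (Proposition 1 in SM). Because this probability is independent of $f$, amplitude amplification [7] raises it to exactly $1$.

The cancellation has two precedents. For $K=N/2$, the state fed into the answer register is the swapper of Ref. [2] applied to $|0^n\rangle$. For a single fixed $y$, an amplitude proportional to one minus the number of preimages is what drives de Wolf's one-query nondeterministic test for Hamming weight different from one [9]. Such a test accepts with probability of order $1/K^2$. Our query runs it for all $N$ values of $y$ at once.

For the lower bound, take $y\notin S$ and plant it at a random index of $f$. The hybrid argument [10] says that the final state moves by $\mathcal O(T/\sqrt K)$. This is too coarse, because a typical answer $y$ has amplitude only $1/\sqrt L$. We instead average the state *vectors* over the index before taking the norm. Errors made at different indices are orthogonal, so the average moves by only $2T/K$. The resulting bound multiplies two conditional probabilities, as the adversary method does [11]. Lower bounds for index erasure [5, 6] do not imply it, since the reduction between the two problems runs the other way.

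*Towards a computational advantage —* When $f$ is given as a Boolean circuit, Problem 1 is the injective case of *range avoidance* [12, 13]. Ilango, Li and Williams used indistinguishability obfuscation to give evidence that range avoidance has no efficient deterministic algorithm [14]. We adapt their argument to injective circuits, where our algorithm applies.

**Theorem 2** (Informal, from Theorems 6 and 7 in SM). *Given an injective circuit $C:\{0,1\}^k\to\{0,1\}^{2k}$, a polynomial-time quantum algorithm outputs a string outside its range with certainty. If subexponentially secure indistinguishability obfuscation exists, then no classical polynomial-time zero-error algorithm does so, unless the polynomial hierarchy collapses.*

*Quantum samples versus zero knowledge —* At $K=N/2$, one quantum sample does the work of $\Theta(\sqrt N)$ quantum queries. In view of Ref. [1], one might suspect that this is the power of $\mathsf{SZK}$, or of its quantum analogue $\mathsf{QSZK}$, in another form. In the black-box setting it is not.

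**Theorem 3** (Informal, from Theorem 8 in SM). *There is a classical oracle relative to which:*

1. $\mathsf P=\mathsf{BQP}=\mathsf{SZK}=\mathsf{QSZK}$.
2. *For some efficiently samplable sets with $K=N/2$, no polynomial-time quantum algorithm solves complement sampling with constant advantage.*
3. *For some efficiently samplable sets, every polynomial-time quantum algorithm has exponentially small fidelity with $|S\rangle$.*

Earlier oracle results place problems outside $\mathsf{SZK}$ or $\mathsf{QSZK}$ by showing that a change at a random position usually goes unnoticed [15–17]. We use the randomized thresholds of Bitansky, Degwekar and Vaikuntanathan [15]. But we need more precision than the usual quantum estimate provides. Planting $y$ must flip each answer with probability about $1/K$ rather than $1/\sqrt K$, even for questions that refer to the oracle itself. We achieve this by replacing the trace distance with a function of the purified states whose gradient is Lipschitz, independently of the dimension.

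*Discussion and future work —* The advantage in Theorem 2 concerns exactness, as in the Deutsch–Jozsa problem [18]. A blind guess fails with probability only $2^{-k}$, so this is not a proposal for noisy hardware. Theorem 3 holds with bounded error.

Injectivity cannot be dropped in the black-box model (Proposition 2 in SM). It would be interesting to know which of the explicit construction problems that reduce to range avoidance [13] admit injective encodings with enough stretch. Each would acquire a zero-error quantum algorithm. We also leave open the optimal constant in Theorem 1, and whether the ability to prepare quantum samples solves a *decision* problem outside $\mathsf{QSZK}$ relative to some oracle.

### References

[1] D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC 2003.

[2] M. Benedetti, H. Buhrman, and J. Weggemans, Provable and verifiable quantum advantage in sample complexity, Phys. Rev. Lett. **136**, 040601 (2026).

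[3] M. Benedetti, G. Marin-Sanchez, J. Weggemans, M. Rosenkranz, and H. Buhrman, Unconditional and exponentially large violation of classicality, arXiv:2511.11008.

[4] Y. Shi, Quantum lower bounds for the collision and the element distinctness problems, FOCS 2002.

[5] A. Ambainis, L. Magnin, M. Roetteler, and J. Roland, Symmetry-assisted adversaries for quantum state generation, CCC 2011.

[6] N. Lindzey and A. Rosmanis, A tight lower bound for non-coherent index erasure, ITCS 2020.

[7] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. **305**, 53 (2002).

[8] S. Arunachalam, A. Belovs, A. M. Childs, R. Kothari, A. Rosmanis, and R. de Wolf, Quantum coupon collector, TQC 2020.

[9] R. de Wolf, Nondeterministic quantum query and communication complexities, SIAM J. Comput. **32**, 681 (2003).

[10] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

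[11] A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. **64**, 750 (2002).

[12] R. Kleinberg, O. Korten, D. Mitropolsky, and C. Papadimitriou, Total functions in the polynomial hierarchy, ITCS 2021.

[13] O. Korten, The hardest explicit construction, FOCS 2021.

[14] R. Ilango, J. Li, and R. R. Williams, Indistinguishability obfuscation, range avoidance, and bounded arithmetic, STOC 2023.

[15] N. Bitansky, A. Degwekar, and V. Vaikuntanathan, Structure vs. hardness through the obfuscation lens, CRYPTO 2017.

[16] S. Menda and J. Watrous, Oracle separations for quantum statistical zero-knowledge, arXiv:1801.08967.

[17] S. Ben-David and R. Kothari, Quantum distinguishing complexity, zero-error algorithms, and statistical zero knowledge, TQC 2019.

[18] D. Deutsch and R. Jozsa, Rapid solution of problems by quantum computation, Proc. R. Soc. Lond. A **439**, 553 (1992).

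[19] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM **48**, 778 (2001).

[20] M. Mosca and C. Zalka, Exact quantum Fourier transforms and discrete logarithm algorithms, Int. J. Quantum Inf. **2**, 91 (2004).

[21] A. Jain, H. Lin, and A. Sahai, Indistinguishability obfuscation from well-founded assumptions, STOC 2021.

[22] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, Theor. Comput. Sci. **47**, 85 (1986).

[23] R. B. Boppana, J. Håstad, and S. Zachos, Does co-NP have short interactive proofs?, Inf. Process. Lett. **25**, 127 (1987).

[24] J. Watrous, Limits on the power of quantum statistical zero-knowledge, FOCS 2002.

[25] J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. **8**, 135 (1973).

[26] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, Geom. Funct. Anal. **19**, 1101 (2009).

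---

# Supplemental Material

## I. Complement sampling using quantum queries

We keep the notation of the main text. Thus $|S\rangle$ and $|\bar S\rangle$ are the normalized uniform superpositions over $S$ and $\bar S$, and
$$|+^n\rangle=\cos\theta\,|S\rangle+\sin\theta\,|\bar S\rangle .$$
An algorithm ends with a projective measurement, in which $P_y$ is the projector for the answer $y$. It may also abort. It has *zero error* if it never outputs an element of $S$.

### A. A single query

**Lemma 1.** *Let $0\le\gamma\le\pi/2-\theta$, and define $a_\gamma>0$ by*
$$a_\gamma^{-2}=1+\frac{N(K-1)}{L}\sin^2\gamma .$$
*There is a unit vector $|v_\gamma\rangle$ such that, for every injection $f$,*
$$(\langle u|\otimes\mathbb I)\,O_f|u\rangle|v_\gamma\rangle=a_\gamma\big(\cos(\theta+\gamma)|S\rangle+\sin(\theta+\gamma)|\bar S\rangle\big).$$

*Proof.* Put $R=(\langle u|\otimes\mathbb I)O_f(|u\rangle\otimes\mathbb I)$. Then $R|+^n\rangle=|+^n\rangle$, and injectivity gives $R|0^n\rangle=|S\rangle/\sqrt K$. The vector
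$$|e\rangle=\frac{|+^n\rangle-\sqrt N\,|0^n\rangle}{\sqrt{N-1}}$$
has norm one and is orthogonal to $|+^n\rangle$. Since $\sqrt{N/K}=1/\cos\theta$,
$$R|e\rangle=\kappa\big(-\sin\theta\,|S\rangle+\cos\theta\,|\bar S\rangle\big),\qquad \kappa=\frac{\tan\theta}{\sqrt{N-1}} .$$
Take $|v_\gamma\rangle=a_\gamma(\cos\gamma\,|+^n\rangle+\kappa^{-1}\sin\gamma\,|e\rangle)$. It is normalized because $\kappa^{-2}-1=N(K-1)/L$. The angle addition formulas give the claim. ∎

For $\gamma=\pi/2-\theta$ we have $\sin^2\gamma=K/N$. The heralded state is then $|\bar S\rangle$, and it occurs with probability $a_\gamma^2=L/(L+K(K-1))$.

### B. An exact algorithm for any cardinality

We use amplitude amplification in the following form [7]. Suppose a unitary $A$ prepares a state whose component in a known subspace has norm $\sin\beta$. Then $2j+1$ applications of $A$ or $A^{-1}$, interleaved with fixed reflections, multiply that component by $\sin((2j+1)\beta)/\sin\beta$.

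**Theorem 4** (Exact complement sampler). *Let $T\ge3$ be odd, let $0\le\gamma\le\pi/2-\theta$, and suppose that*
$$\sin\gamma\le\cot\Big(\frac{\pi}{2T}\Big)\sqrt{\frac{L}{N(K-1)}} .\tag{1}$$
*Then $T$ queries prepare $\cos(\theta+\gamma)|S\rangle+\sin(\theta+\gamma)|\bar S\rangle$ exactly. In particular, $|\bar S\rangle$ is prepared exactly if $T\ge2K/\sqrt L$, or if $T=3$ and $3L\ge K(K-1)$.*

*Proof.* Condition (1) is equivalent to $a_\gamma\ge\sin(\pi/2T)$. Prepare $O_f|u\rangle|v_\gamma\rangle$ together with an extra qubit whose amplitude on $|0\rangle$ is $\sin(\pi/2T)/a_\gamma$. By Lemma 1, the component with index register $|u\rangle$ and extra qubit $|0\rangle$ holds the desired state and has norm exactly $\sin(\pi/2T)$. Amplitude amplification with $2j+1=T$ raises this norm to $1$.

Convexity gives $\tan x\le4x/\pi$ on $[0,\pi/4]$, so $\cot(\pi/2T)\ge T/2$. Hence (1) holds whenever $\sin\gamma\le\frac T2\sqrt{L/(NK)}$, which is the left inequality of Theorem 1. The last claims follow by setting $\sin^2\gamma=K/N$ and using $\cot^2(\pi/6)=3$. ∎

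### C. Zero error: optimality and the role of injectivity

**Proposition 1.** *A one-query zero-error algorithm succeeds on a uniformly random injection with probability at most $L/(L+K(K-1))$.*

*Proof.* Splitting according to the queried index, write the final state as $\psi(f)=\sum_i\phi_i(f(i))$. Vectors with different subscripts are orthogonal, and $\|\phi_i(v)\|^2=q_i$ does not depend on $v$, with $\sum_iq_i=1$.

Fix distinct $y,v,v'$ and an index $i$. Since $2\le K\le N-1$, there is an injection with $f(i)=v$, $y\in S$ and $v'\notin S$. Both this injection and the one obtained by changing $f(i)$ to $v'$ have $P_y\psi=0$. Subtracting gives $P_y\phi_i(v)=P_y\phi_i(v')$. Thus $P_y\psi(f)$ equals a fixed vector $w_y$ whenever $y\notin S$. With $W=\sum_y\|w_y\|^2$, the success probability is $LW/N$.

Let $m_i$ be the mean of $\phi_i(v)$ over $v\in\omega$, and let $\mu=\sum_i\|m_i\|^2$. Then
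$$\mu=\|\mathbb E\,\psi\|^2\ge\sum_y\|P_y\,\mathbb E\,\psi\|^2=\frac{L^2}{N^2}W .\tag{2}$$

Next put $D_y=\mathbb E[\psi\mid y\in S]-\mathbb E[\psi\mid y\notin S]$. Given $y\notin S$, the value $f(i)$ is uniform on $\omega\setminus\{y\}$. Given $y\in S$, it equals $y$ with probability $1/K$ and is otherwise uniform on $\omega\setminus\{y\}$. Therefore
$$D_y=\frac{N}{K(N-1)}\sum_i\big(\phi_i(y)-m_i\big),\qquad \sum_y\|D_y\|^2=\frac{N^3(1-\mu)}{K^2(N-1)^2}.$$
On the other hand, $P_yD_y=-w_y$ and $P_vD_y=w_v/(N-1)$ for $v\ne y$. So $\sum_y\|D_y\|^2\ge WN/(N-1)$, that is,
$$1-\mu\ge\frac{K^2(N-1)}{N^2}W .\tag{3}$$
Add (2) and (3), and use $L^2+K^2(N-1)=N(L+K(K-1))$. This gives $W/N\le1/(L+K(K-1))$. ∎

Without injectivity, a standard degree argument [9, 19] rules out any saving.

**Proposition 2.** *Suppose an algorithm has zero error on all functions $[K]\to\omega$ and does not always abort. Then it makes at least $K$ queries.*

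*Proof.* Suppose it makes $T$ queries and outputs $y$ with positive probability on $f$. For $s\in\{0,1\}^K$, let $f_s(i)=y$ if $s_i=1$ and $f_s(i)=f(i)$ otherwise. The operator $O_{f_s}$ is affine in $s$, so $P_y\psi(f_s)$ is a vector-valued multilinear polynomial of degree at most $T$. It is nonzero exactly at $s=0$. It is therefore a nonzero multiple of $\prod_i(1-s_i)$, and $T\ge K$. ∎

## II. Quantum queries: lower bounds

### A. An averaged hybrid argument

We work with a general oracle, which will be needed in Sec. IV. It is a finite table $z=(z_c)_c$, accessed through $O_z=\sum_c|c\rangle\langle c|\otimes V_{c,z_c}$ with each $V_{c,z_c}$ unitary. Let $\Pi_c$ project onto address $c$. An algorithm starts from a fixed state $\psi_0$ and evolves by
$$\psi_{t+1}(z)=U_{t+1}O_z\psi_t(z).$$
Each table determines a subset $S(z)\subset\omega$ of size $K$. For a random vector $X$ we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

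**Definition 1** (Planting). A *planting of rate $\alpha$* is a joint distribution of two tables $z,z'$ and two strings $x,y\in\omega$ such that:

1. Given $z$, the string $x$ is uniform in $S(z)$ and $y$ is uniform in $\bar S(z)$. Moreover, $S(z')=(S(z)\setminus\{x\})\cup\{y\}$.
2. The tuples $(z,z',x,y)$ and $(z',z,y,x)$ have the same distribution.
3. $\Pr[z'_c\ne z_c\mid z,y]\le\alpha$ for every address $c$.

By property 2, given $z'$ the string $y$ is uniform in $S(z')$, and $\Pr[z'_c\ne z_c\mid z']\le\alpha$.

**Lemma 2.** *For a planting of rate $\alpha$ and any $T$-query algorithm,*
$$\big\|\psi_T(z)-\mathbb E[\psi_T(z')\mid z,y]\big\|_{\rm rms}\le2T\alpha .\tag{4}$$
*Let $p_{\rm out}$ and $p_{\rm in}$ be the probabilities, averaged over $z$, of an answer in $\bar S(z)$ and in $S(z)$. Then*
$$\sqrt{p_{\rm out}/L}\le\sqrt{p_{\rm in}/K}+2T\alpha .\tag{5}$$

*Proof.* Put $\Delta_t=\psi_t(z)-\mathbb E[\psi_t(z')\mid z,y]$. Then $\Delta_0=0$ and
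$$\Delta_{t+1}=U_{t+1}(O_z\Delta_t+E_t),\qquad E_t=\mathbb E[(O_z-O_{z'})\psi_t(z')\mid z,y].$$
Let $I_c$ be the indicator of $z_c\ne z'_c$. The operator $O_z-O_{z'}$ commutes with $\Pi_c$ and has norm at most $2I_c$ on its range. By Cauchy–Schwarz and property 3,
$$\|\Pi_cE_t\|^2\le4\,\mathbb E\big[I_c\|\Pi_c\psi_t(z')\|\ \big|\ z,y\big]^2\le4\alpha\,\mathbb E\big[I_c\|\Pi_c\psi_t(z')\|^2\ \big|\ z,y\big].$$
Sum over $c$ and take the full expectation, now conditioning on $z'$:
$$\mathbb E\|E_t\|^2\le4\alpha\,\mathbb E\sum_c\Pr[I_c=1\mid z']\,\|\Pi_c\psi_t(z')\|^2\le4\alpha^2 .$$
Each query thus increases $\|\Delta_t\|_{\rm rms}$ by at most $2\alpha$, which proves (4).

The two uniformity properties of $y$ give
$$\|P_y\psi_T(z)\|_{\rm rms}^2=p_{\rm out}/L,\qquad\|P_y\psi_T(z')\|_{\rm rms}^2=p_{\rm in}/K .$$
Also $P_y\psi_T(z)=\mathbb E[P_y\psi_T(z')\mid z,y]+P_y\Delta_T$. Conditional expectation does not increase $\|\cdot\|_{\rm rms}$, so the triangle inequality gives (5). ∎

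### B. The index oracle

**Theorem 5.** *If a $T$-query algorithm solves Problem 1 on a uniformly random injection with probability $\sin^2(\theta+\gamma)$, where $0\le\gamma\le\pi/2-\theta$, then*
$$\sin\gamma\le2T\sqrt{\frac{L}{NK}} .$$
*Certain success requires $T\ge K/(2\sqrt L)$. Failure probability at most $K/(2N)$ requires $T\ge K/(10\sqrt L)$.*

*Proof.* Choose a uniformly random injection $f$ and, independently given $f$, uniform $i\in[K]$ and $y\in\bar S$. Put $x=f(i)$, and let $f'$ be $f$ with its value at $i$ replaced by $y$. The map $(f,i,y)\mapsto(f',i,x)$ is an involution on the equally likely triples. Hence $(f,f',x,y)$ is a planting of rate $1/K$.

Apply (5) with $p_{\rm out}=\sin^2(\theta+\gamma)$ and $p_{\rm in}\le\cos^2(\theta+\gamma)$, and multiply by $\sqrt{KL/N}$:
$$\sin(\theta+\gamma)\cos\theta-\cos(\theta+\gamma)\sin\theta\le2T\sqrt{\frac L{NK}} .$$
The left side is $\sin\gamma$. Certain success is the case $\sin\gamma=\sqrt{K/N}$.

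If the failure probability is at most $K/(2N)$, then $p_{\rm out}\ge\max\{1/2,L/N\}$ and $p_{\rm in}/K\le1/(2N)\le p_{\rm out}/(2L)$. Now (5) gives $2T/K\ge(1-2^{-1/2})/\sqrt{2L}$, which implies the last claim. ∎

Theorems 4 and 5 together prove Theorem 1. For $K=N/2$, the advantage over $1/2$ is $\sin\gamma\cos\gamma$ with $\gamma\le\pi/4$. It therefore lies between $\sin\gamma/\sqrt2$ and $\sin\gamma$.

## III. Circuits as inputs

In this section the input is a circuit $C:\{0,1\}^k\to\{0,1\}^{2k}$, promised to be injective. So $n=2k$, $K=2^k$ and $N=K^2$. Reversible simulation implements $O_C$ exactly with $\mathcal O(|C|)$ gates.

### A. Quantum upper bound

Exactness depends on the gate set, so we give two versions. The second allows single-qubit rotations by efficiently computable angles, as in Ref. [20].

**Theorem 6.** *There is a polynomial-time zero-error algorithm over the Clifford+T gate set that calls $O_C$ once and outputs a string outside the range of $C$ with probability at least $1/8$. With efficiently computable rotations, three calls give such a string with certainty.*

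*Proof.* Use a control qubit in the state $|-\rangle$ to apply $H^{\otimes n}$ to $|0^n\rangle$, and then apply $H$ to the control. Controlled Hadamard gates have exact Clifford+T circuits. The branch with control $0$ carries $(|0^n\rangle-|+^n\rangle)/2$. Call $O_C$ with index register $|u\rangle$, and measure the index in the Hadamard basis. The branch with control $0$ and outcome $|u\rangle$ carries
$$\frac12\Big(\frac1K\sum_{y\in S}|y\rangle-\frac1K\sum_{y\in\omega}|y\rangle\Big)=-\frac1{2K}\sum_{y\notin S}|y\rangle .$$
Its squared norm is $(1-1/K)/4\ge1/8$. Measure the answer register in this branch, and abort in all others.

For certainty, apply Theorem 4 with $T=3$, noting that $L=K(K-1)$. The required state $|v_\gamma\rangle$ is proportional to $|+^n\rangle-|0^n\rangle$. Its amplitudes are real, and equal on all nonzero strings. It can therefore be prepared qubit by qubit: apply $H$ if an earlier qubit is $1$, and a rotation by a known angle otherwise. The reflections in amplitude amplification need only Hadamard gates and multiply controlled phase flips. ∎

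### B. Classical hardness

We use the following standard notion [14, 21].

**Definition 2.** A *subexponentially secure indistinguishability obfuscator* is a probabilistic polynomial-time algorithm $\mathsf{iO}$ with two properties. First, $\mathsf{iO}(1^\lambda,C)$ always computes the same function as $C$. Second, there is an $\eta>0$ such that the following holds for every polynomial $s$ and all large $\lambda$. If $C,C'$ are equivalent circuits of the same size, at most $\lambda$, then no Boolean circuit of size $s(\lambda)$ distinguishes their obfuscations with advantage above $2^{-\lambda^\eta}$.

The next proof follows Ilango, Li and Williams [14]. The changes are to keep the circuits injective and to add an isolation step.

**Theorem 7.** *Assume such an obfuscator exists. Suppose a classical probabilistic polynomial-time algorithm $A$, on every injective length-doubling circuit, never outputs a string in the range and aborts with probability at most $1/2$. Then $\mathsf{coNP}\subseteq\mathsf{AM}$, and the polynomial hierarchy collapses.*

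*Proof.* Let $\varphi$ be a formula in $k$ variables, and let $C_0(x)=x0^k$. For $y$ outside the range of $C_0$, define
$$C_{\varphi,y}(x)=\begin{cases}y&\text{if }\varphi(x)=1,\\ x0^k&\text{otherwise.}\end{cases}$$
Pad these circuits and $C_0$ to a common size. Choose a polynomially bounded $\lambda$ that is at least this size and satisfies $\lambda^\eta\ge2k+2$. A *certificate* for $\varphi$ consists of such a $y$, together with coins for $\mathsf{iO}$ and $A$ on which $A(\mathsf{iO}(1^\lambda,C_{\varphi,y}))=y$. Certificates can be checked in polynomial time.

If $\varphi$ has exactly one satisfying assignment, then $C_{\varphi,y}$ is injective and has $y$ in its range. So no certificate exists.

If $\varphi$ is unsatisfiable, then every $C_{\varphi,y}$ is equivalent to $C_0$. On an obfuscation of $C_0$, the algorithm outputs some particular $y$ outside the range with probability at least $2^{-2k-1}$. The test "$A$ outputs $y$" is a polynomial-size distinguisher. On an obfuscation of $C_{\varphi,y}$, the same output therefore has probability at least $2^{-2k-2}$. So a certificate exists, for all sufficiently long $\varphi$.

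The Valiant–Vazirani reduction [22] maps unsatisfiable formulas to unsatisfiable ones, and satisfiable formulas to uniquely satisfiable ones with probability $\Omega(1/k)$. Arthur runs it $\mathcal O(k)$ times with public coins, and Merlin must certify every resulting formula. This is an $\mathsf{AM}$ protocol for unsatisfiability. The inclusion $\mathsf{coNP}\subseteq\mathsf{AM}$ collapses the polynomial hierarchy [23]. ∎

## IV. Hardness when statistical zero knowledge is easy

Now $z$ is a Boolean oracle on $\{0,1\}^*$. An instance of Quantum State Distinguishability, $\mathrm{QSD}^z$, is a pair $Q=(Q_0,Q_1)$ of quantum circuits with oracle gates that prepare mixed states on equally many qubits. It is a yes-instance if their trace distance is at least $2/3$, and a no-instance if it is at most $1/3$. For every $z$, each language in (honest-verifier) $\mathsf{QSZK}^z$ reduces in polynomial time to $\mathrm{QSD}^z$; see Ref. [24] and Theorem 1 of Ref. [16]. The description length $|Q|$ bounds both the number of queries made by $Q$ and their length.

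### A. Smoothing the complete problem

The first inequality below is the usual hybrid bound [10]. The second says that along any fixed direction the state moves by order $\alpha$, rather than $\sqrt\alpha$.

**Lemma 3.** *Fix a table $z$, and let $z'$ be random with $\Pr[z'_c\ne z_c]\le\alpha$ for every address $c$. Put $\delta_t=\psi_t(z')-\psi_t(z)$. Then, for every fixed unit vector $v$,*
$$\|\delta_T\|_{\rm rms}\le2T\sqrt\alpha,\qquad\mathbb E|\langle v,\delta_T\rangle|\le2T^2\alpha .$$

*Proof.* Let $\Pi$ be the random projector onto the addresses where the tables differ, and let $B=O_{z'}-O_z$. Then $B=\Pi B\Pi$ and $\|B\|\le2$. For every fixed unit vector $w$ we have $\|\Pi w\|_{\rm rms}\le\sqrt\alpha$. The recursion
$$\delta_{t+1}=U_{t+1}\big(O_{z'}\delta_t+B\psi_t(z)\big)$$
gives the first bound. It follows that $\|\Pi\psi_t(z')\|_{\rm rms}\le(2t+1)\sqrt\alpha$.

We also have $\delta_{t+1}=U_{t+1}(O_z\delta_t+B\psi_t(z'))$. Unrolling this recursion gives
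$$\langle v,\delta_T\rangle=\sum_{t=0}^{T-1}\langle v_t,B\psi_t(z')\rangle ,$$
where the unit vectors $v_t$ depend only on $v$ and $z$. By Cauchy–Schwarz,
$$\mathbb E|\langle v,\delta_T\rangle|\le\sum_{t=0}^{T-1}2\|\Pi v_t\|_{\rm rms}\|\Pi\psi_t(z')\|_{\rm rms}\le2\alpha\sum_{t=0}^{T-1}(2t+1)=2T^2\alpha .\qquad∎$$

We need the zero-gradient case of a known extension theorem.

**Lemma 4** (Wells [25]; see also Le Gruyer [26]). *Let $E$ be a closed subset of a real Hilbert space, and let $h_0:E\to\mathbb R$ satisfy $|h_0(a)-h_0(b)|\le\frac M4\|a-b\|^2$ for all $a,b\in E$. Then $h_0$ extends to a differentiable function $h$ on the whole space whose gradient is $M$-Lipschitz and vanishes on $E$.*

**Lemma 5.** *For each $Q$ there is a function $g_Q(z)\in[0,1]$, depending only on the bits $z_c$ with $|c|\le|Q|$, with the following properties.*

1. *It equals $1$ when $Q$ is a yes-instance of $\mathrm{QSD}^z$, and $0$ when $Q$ is a no-instance.*
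2. *If $z$ is fixed and $\Pr[z'_c\ne z_c]\le\alpha$ whenever $|c|\le|Q|$, then $\mathbb E|g_Q(z')-g_Q(z)|\le864\,|Q|^2\alpha$.*

*Proof.* Run unitary purifications of $Q_0$ and $Q_1$ side by side, obtaining a pure state $\Psi(z)$. For any unit vector $\Psi$ in this joint space, let $d(\Psi)$ be the trace distance between its reduced states on the two output registers. The trace distance of two pure states is at most their Euclidean distance, so $|d(\Psi)-d(\Psi')|\le2\|\Psi-\Psi'\|$. The closed sets $\{d\ge2/3\}$ and $\{d\le1/3\}$ are thus at distance at least $1/6$.

Regard the joint space as a real Hilbert space. Apply Lemma 4 with $M=144$ to the function equal to $1$ on the first set and $0$ on the second. The gradient of the extension $h$ vanishes at a unit vector, so $\|\nabla h\|\le288$ on the unit sphere. Taylor's formula gives
$$|h(\Psi')-h(\Psi)|\le|\langle\nabla h(\Psi),\Psi'-\Psi\rangle|+72\,\|\Psi'-\Psi\|^2 .$$
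Let $g_Q(z)$ be $h(\Psi(z))$ truncated to $[0,1]$. Property 1 is immediate. Truncation does not increase differences, and $\nabla h(\Psi(z))$ is fixed once $z$ is. Lemma 3 with $T\le|Q|$ therefore bounds the expectation in property 2 by $(288\cdot2+72\cdot4)|Q|^2\alpha$. ∎

### B. The oracle

For all $1\le k<n$, independently choose a uniformly random injection $f_{k,n}:\{0,1\}^k\to\{0,1\}^n$, with image $S_{k,n}$. The oracle has two disjoint, efficiently encoded kinds of addresses, and is $0$ elsewhere.

- A *data address* $(k,n,i,j)$ has length $\Theta(n)$ and holds bit $j$ of $f_{k,n}(i)$.
- A *test address* $c=(Q,r)$, with $1\le r\le100|Q|$, is padded to length $1000|Q|^3$. It has its own independent threshold $\tau_c$, uniform in $[0,1]$, and
$$z_c=1\iff\tau_c\le p_c(z):=\frac{1+g_Q(z)}3 .$$

Since $p_c(z)$ depends only on addresses shorter than $c$, this defines $z$ by induction on length. Each $S_{k,n}$ can be sampled classically in polynomial time relative to $z$.

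**Lemma 6.** *Fix $k<n$, put $K=2^k$, and let $\ell$ be at least the length of the data addresses of $f_{k,n}$. The restriction of $z$ to addresses of length at most $\ell$, with $S(z)=S_{k,n}$, has a planting of rate $\ell/K$.*

*Proof.* Starting from $f=f_{k,n}$, choose $i,x,y,f'$ as in the proof of Theorem 5. Build $z'$ from $f'$, keeping all other injections and all thresholds. Property 1 of Definition 1 is clear, and the same involution gives property 2. For property 3, we show by induction on $|c|$ that
$$\Pr[z'_c\ne z_c\mid z,y]\le|c|/K .$$

Condition on the restricted table $z$ and on $y$. Prescribing the table amounts to prescribing its data bits and confining each $\tau_c$ to one of the intervals $[0,p_c(z)]$ and $(p_c(z),1]$. Hence $i$ and the thresholds remain independent. The index $i$ is uniform, and each $\tau_c$ is uniform on an interval of length at least $1/3$.

A data bit can change only if it belongs to $f(i)$, which has probability at most $1/K$. Unused addresses never change. A test bit at $c=(Q,r)$ changes only if $\tau_c$ lies between $p_c(z)$ and $p_c(z')$. The value $p_c(z')$ is determined by $i$ and the thresholds of shorter addresses, so it is independent of $\tau_c$. Therefore
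$$\Pr[z'_c\ne z_c\mid z,y]\le3\,\mathbb E\big[|p_c(z')-p_c(z)|\ \big|\ z,y\big]=\mathbb E\big[|g_Q(z')-g_Q(z)|\ \big|\ z,y\big].$$
By induction, Lemma 5 applies with $\alpha=|Q|/K$. The right side is thus at most $864|Q|^3/K\le|c|/K$. ∎

### C. The separation

**Theorem 8.** *With probability $1$, the oracle $z$ has the following properties, where $A$ ranges over uniform polynomial-time quantum algorithms.*

1. *A deterministic polynomial-time algorithm with oracle $z$ solves $\mathrm{QSD}^z$. In particular, $\mathsf P^z=\mathsf{QSZK}^z$.*
2. *There are no $A$ and $\epsilon>0$ such that, for all large $n$, $A^z(1^n)$ outputs an element of $\bar S_{n-1,n}$ with probability at least $1/2+\epsilon$.*
3. *For every $A$ and all large $k$, the $2k$-qubit output $\rho$ of $A^z(1^k)$ satisfies $\langle S_{k,2k}|\rho|S_{k,2k}\rangle\le2^{-k/4}$.*

*Proof.* There are countably many algorithms, and $\epsilon$ may be taken rational. So in parts 2 and 3 it suffices to treat one at a time. Below, $T$ and $\ell$ are polynomial bounds on the number and length of its queries, with $\ell$ large enough for Lemma 6.

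*Part 1.* On input $Q$, output the majority of the $100|Q|$ bits at the addresses $(Q,r)$. Given the bits at addresses of length at most $|Q|$, these bits are independent. Their mean is $2/3$ on a yes-instance and $1/3$ on a no-instance. By Hoeffding's inequality, the probability that $Q$ satisfies the promise and is answered wrongly is at most $e^{-5|Q|}$. This is summable over all $Q$. By the Borel–Cantelli lemma, almost surely only finitely many instances are answered wrongly, and these can be hard-wired.

*Part 2.* Here $K=L=N/2$. Lemma 6 and (5) give $\sqrt{p_{\rm out}}-\sqrt{p_{\rm in}}\le2T\ell/\sqrt K$. Multiplying by $\sqrt{p_{\rm out}}+\sqrt{p_{\rm in}}\le\sqrt2$ yields
$$p_{\rm out}\le\frac{p_{\rm out}+p_{\rm in}}2+\frac{2T\ell}{\sqrt N}.\tag{6}$$

Fix $n_0$, and let $G$ be the event that $A^z$ succeeds with probability at least $1/2+\epsilon$ for all $n\ge n_0$. Suppose $\Pr[G]>0$. By Lévy's zero–one law, there is an event $Z$ of positive probability, prescribing finitely many bits of $z$, with $\Pr[G\mid Z]\ge1-\epsilon/2$. Modify $A$ to read those bits first and abort unless $Z$ holds. For $n\ge n_0$ the modified algorithm has
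$$p_{\rm out}\ge\Pr[Z]\,\frac{1+\epsilon}2,\qquad p_{\rm out}+p_{\rm in}\le\Pr[Z].$$
This contradicts (6) for large $n$. So $\Pr[G]=0$ for every $n_0$.

*Part 3.* Here $N=K^2$. Take the planting of Lemma 6, with $\alpha=\ell/K$. Write the purified final state as $\psi(z)=\sum_{v\in\omega}|v\rangle\otimes\psi^v(z)$, and put
$$\chi(z)=(\langle S(z)|\otimes\mathbb I)\,\psi(z).$$
The average fidelity is $F=\mathbb E\|\chi(z')\|^2$. Since $y$ is uniform in $S(z')$ given $z'$,
$$F=\sqrt K\,\mathbb E\langle\chi(z'),\psi^y(z')\rangle,\qquad\|\psi^y(z')\|_{\rm rms}\le K^{-1/2}.$$
The vectors $|S(z)\rangle$ and $|S(z')\rangle$ are at distance $\sqrt{2/K}$. Together with Lemma 3, this gives
$$\|\chi(z')-\chi(z)\|_{\rm rms}\le2T\sqrt\alpha+\sqrt{2/K}.$$
Conditioning on $(z,y)$, and using $\|\chi(z)\|\le1$ and (4),
$$\big|\mathbb E\langle\chi(z),\psi^y(z')\rangle\big|\le\big\|\mathbb E[\psi^y(z')\mid z,y]\big\|_{\rm rms}\le\|\psi^y(z)\|_{\rm rms}+2T\alpha\le L^{-1/2}+2T\alpha .$$
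Combining these estimates by Cauchy–Schwarz, and using $K/L\le2/K$,
$$F\le\sqrt{\frac KL}+2T\alpha\sqrt K+2T\sqrt\alpha+\sqrt{\frac2K}\le\frac{4T\ell+3}{\sqrt K}.$$
By Markov's inequality, the fidelity exceeds $2^{-k/4}$ with probability at most $(4T\ell+3)2^{-k/4}$ over $z$. This is summable in $k$, and the Borel–Cantelli lemma completes the proof. ∎

The classes $\mathsf{BQP}$ and $\mathsf{SZK}$ lie between $\mathsf P$ and $\mathsf{QSZK}$ relative to every oracle, so Theorem 3 follows.
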